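# Online Coded Caching with Correlated Requests Cannot Be Order-Optimal over Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online coded caching when request profiles are i.i.d. across slots but may be correlated across users. The benchmark is the optimal scheme for the unknown distribution, with arbitrary coded placement, the same cache size and sufficiently large files. For all integers $d\ge1$ and $K\ge 2^{256d^2}$, we construct a system with $K$ users and $K$ files with the following property. For every online policy and every horizon up to $K^{2^d/(16d)}$, some request distribution makes the policy transmit at least $K^{1/(16d)}$ times as much as the benchmark. The policy may use nonlinear codes and rewrite all caches for free in every slot. It follows that the best approximation ratio attainable with polynomially bounded sublinear regret is $K^{\Theta(1)}$, whereas for independent users it is $1$. We also show that for some correlated distributions, even when they are known, order-optimal placements that store XORs of packets need superpolynomially many packets per file.

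## I. Introduction

A content delivery network fills its caches before it knows what its users will ask for. The traffic it saves depends on how the stored content is coded, and on how much can be learned from earlier requests. This paper shows that the best codes can be impossible to learn, even approximately, in any polynomial number of slots.

Coded caching was introduced by Maddah-Ali and Niesen [1]. Exact optimal rates are rarely known, so the usual goal is *order-optimality*: a rate within a constant factor of the information-theoretic optimum, possibly with a constant additive gap. Independent requests from a known common popularity distribution were studied in [2]–[4], and the threshold scheme of [4] is order-optimal for every such distribution. There are also results for structured heterogeneous user profiles [5] and for a set of popular files that evolves over time [6].

Nayak, Shah and Karamchandani [7] treated the popularity distribution as unknown. They obtained instance-dependent constant regret against the scheme of [4], and a lower bound for a restricted class of policies. They left open what happens with stronger benchmarks and more general requests. Later work obtained $O(\sqrt T)$ regret for adversarial requests within a restricted class of placements [8], and proposed ranking-based policies [9]. Without coded delivery, $O(\sqrt T)$ regret against the best static placement is achievable for arbitrary requests [10], [11]. The corresponding question for coded caching is whether a policy can learn to be order-optimal among *all* schemes without assuming that users are independent.

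We show that it cannot. For every constant $C$ there is a constant $c>0$ such that, for large $K$, a suitable cache size and large files, every policy loses a factor $K^{c}$ over $K^C$ slots on some correlated distribution. The library has only $K$ files, and $c$ decays only like $1/\log C$. A factor $2^{\sqrt{\log K}}$ persists for $2^{2^{\sqrt{\log K}/16}}$ slots, which is longer than any quasi-polynomial. The bound covers all online policies and extends to adversarial requests. To our knowledge, no earlier result rules out even a constant factor against the unrestricted optimum.

The construction borrows several ideas.

- Lemma 2 processes all functions $h$ at once and pairs $h$ with $h+f$. This device comes from Potechin's amortized branching programs [12] and the amortized secret sharing of Applebaum and Arkis [13]. We express it as a commutator, in the spirit of Barrington [14], and encode the resulting word by linear dependencies, as is done for matroids in [15]. The additional property we need is that there are fewer shares than secrets.
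- Restricting a low-degree polynomial to lines is standard in private information retrieval [16].
- The converse uses the copying argument of Zhang and Yeung [17] and a form of Shearer's inequality [18].

Balcan and Harvey [19] proved a lower bound of a similar flavor for learning submodular functions. We cannot use it here, because our benchmark has to be realized by an actual code.

Section II defines the model. Section III gives two elementary upper bounds for comparison. Section IV contains the main theorem and its consequences, and Section V discusses limitations and open questions. The lemmas are proved in the Appendix.

## II. System Model

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$. It broadcasts over an error-free link to $K$ users. Each user has a cache of $MF$ bits, where $M\le N$ is an integer.

A *placement* $\phi$ specifies the cache contents $Z_k=\phi_k(W_1,\dots,W_N)$ through arbitrary functions $\phi_k$. A *request profile* is a vector $\mathbf r\in[N]^K$, which becomes known to everyone in the delivery phase. Let $R_\phi(\mathbf r)F$ be the least length of a broadcast $X$ such that every user $k$ can recover $W_{r_k}$ from $X$ and $Z_k$. Clearly $0\le R_\phi(\mathbf r)\le K$.

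The profiles $\mathbf r^1,\mathbf r^2,\dots$ are i.i.d. from an unknown distribution $\mathbf p$ on $[N]^K$. The model of [7] is the case where $\mathbf p$ is a product of identical marginals. An *online policy* $\pi$ chooses the placement $\phi^t$ using $\mathbf r^1,\dots,\mathbf r^{t-1}$ and randomness independent of the files and requests. We give it optimal delivery and free cache updates. Its total expected rate, and the per-slot rate of an oracle that knows $\mathbf p$, are

$$
\mathcal K^\pi(T)=\sum_{t=1}^T\mathbb E\,R_{\phi^t}(\mathbf r^t),\qquad R^*(\mathbf p)=\min_\phi\ \mathbb E_{\mathbf r\sim\mathbf p}\,R_\phi(\mathbf r).
$$

A small example shows how coded placement, as in [1], [20], can exploit correlated requests. Place users $(c,y)$ on a $J\times J$ grid and take files $A_1,\dots,A_J,B_1,\dots,B_J$. User $(c,y)$ stores $B_c\oplus A_y$. If only one row or one column is active, a single transmission serves $J$ distinct requests.

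| Active users | Request of user $(c,y)$ | Broadcast |
|---|---|---|
| column $y$ | $B_c$ | $A_y$ |
| row $c$ | $A_y$ | $B_c$ |

Our construction keeps this structure, but a row broadcast will unlock only part of what a user might want. The oracle knows which part to choose.

For $\beta\ge1$, the *$\beta$-regret* of a policy is

$$
\mathrm{Reg}^\beta_\pi(T)=\mathcal K^\pi(T)-\beta\,T\,R^*(\mathbf p).
$$

A family of policies has *polynomial regret with ratio $\beta(K)$* if there are constants $C,\delta>0$ such that

$$
\mathrm{Reg}^{\beta(K)}_\pi(T)\le (NK)^C\,T^{1-\delta}\tag{1}
$$

for all $N,K\ge2$ and all $M,F,T,\mathbf p$.

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and entropies are measured in units of $F$ bits.

## III. Online Schemes and Achievable Regret

Let $p_k$ be the marginal distribution of user $k$, and let $\hat p_k^t$ be its empirical estimate from the first $t-1$ slots. We consider two policies.

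- $\mathcal P_1$ uses an optimal placement for the product of the estimates $\hat p_k^t$.
- $\mathcal P_2$ stores at each user $k$ the $M$ most likely files under $\hat p_k^t$.

Their analysis is standard.

**Theorem 1.** *If $\mathbf p$ is a product distribution, then $\mathrm{Reg}^1_{\mathcal P_1}(T)\le K+2K^2\sqrt{NT}$. For every $\mathbf p$, we have $\mathrm{Reg}^K_{\mathcal P_2}(T)\le K+2K\sqrt{NT}$.*

*Proof.* The first slot costs at most $K$. For $t\ge2$, put $e_k=\|\hat p_k^t-p_k\|_1$. The Cauchy–Schwarz inequality gives $\mathbb E e_k\le\sqrt{N/(t-1)}$.

If $\mathbf p$ is a product, its $\ell_1$ distance from the product of the estimates is at most $\sum_ke_k$. Rates lie in $[0,K]$, so the expected rate of $\mathcal P_1$ in slot $t$, given the past, is at most $R^*(\mathbf p)+K\sum_k e_k$.

For general $\mathbf p$, let $\mu_k$ be the mass of $p_k$ outside its $M$ most likely files. Every placement satisfies
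$$
R_\phi(\mathbf r)\ge 1-I(W_{r_k};Z_k),\qquad I(W_n;Z_k)\le1,\qquad \sum_n I(W_n;Z_k)\le M.
$$
Hence $R^*(\mathbf p)\ge\mu_k$. Under $\mathcal P_2$, user $k$ misses with probability at most $\mu_k+e_k$. Sending the missed files therefore costs at most $KR^*(\mathbf p)+\sum_ke_k$ in expectation.

Both claims follow from $\sum_{t=2}^T(t-1)^{-1/2}\le2\sqrt T$. ∎

## IV. Lower Bound

For correlated users, Theorem 1 loses a factor $K$. Our main result shows that a polynomial loss is unavoidable.

**Theorem 2.** *Let $d\ge1$ and $K\ge2^{256d^2}$ be integers. Put $N=K$ and $\alpha=K^{1/(16d)}$. There are integers $M\le K$ and $F_0$ such that the following holds whenever $F$ is a multiple of $F_0$. For every online policy $\pi$ and every horizon $T\le\alpha^{2^d}$, there is a distribution $\mathbf p$ on $[N]^K$ with*

$$
\mathcal K^\pi(T)\ \ge\ \alpha\,T\,\big(R^*(\mathbf p)+1\big).
$$

*There is also a fixed sequence $\mathbf r^1,\dots,\mathbf r^T$ on which the expected total rate of $\pi$ is at least $\alpha\big(\min_\phi\sum_tR_\phi(\mathbf r^t)+T\big)$.*

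The term $+1$ shows that allowing a constant additive gap in every slot, as in [4], does not restore order-optimality. For $K\ge2^{256}$, the choice $d=\lfloor\sqrt{\log K}/16\rfloor$ gives a factor of at least $2^{\sqrt{\log K}}$ for all $T\le2^{2^{\sqrt{\log K}/16}}$. Keeping $d$ fixed gives the following.

**Corollary 1.** *If a family of policies satisfies (1), then $\beta(K)\ge K^{c}-1$ for all large $K$, where $c=\Omega\big(1/\log(2+C/\delta)\big)$.*

*Proof.* Take the least $d$ with $2^d/(16d)\ge 2C/\delta+1$, and let $T=\lceil K^{2C/\delta}\rceil$. Then $T\le\alpha^{2^d}$, and for $N=K$ the right side of (1) is at most $T$. Theorem 2 gives $\alpha(R^*+1)\le\beta R^*+1$, so $\beta\ge\alpha-1$. ∎

Together with Theorem 1, this shows that the best ratio attainable with polynomial regret is $K^{\Theta(1)}$.

*Proof of Theorem 2.* Put $m=2^d$ and $L=8m$. By Bertrand's postulate, there is a prime $q$ with $\alpha^2/2<q\le\alpha^2$. Since $\alpha\ge2^{16d}$,

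$$
q\ge4\alpha\ge L>d,\qquad q^{8d}\le K,\qquad q^m\ge16\,\alpha^m.\tag{2}
$$

We call $x\in\mathbb F_q^m$ an *address*, and a function $f:\mathbb F_q^m\to\{0,1\}$ a *table*. Each table will define a request distribution. The oracle can build the whole table into its placement, while a policy sees at most one entry per slot.

**1) Addresses and curves.** Identify $[m]$ with $\{1,2\}^d$. Write the coordinates of $z\in\mathbb F_q^{2d}$ as $z_{k,e}$, with $k\in[d]$ and $e\in\{1,2\}$. Let $v_i\in\mathbb F_q^{2d}$ have ones in the positions $(k,i_k)$ and zeros elsewhere. For an address $x$, define

$$
P_x(z)=\sum_{i\in[m]}x_i\prod_{k=1}^d z_{k,i_k},\qquad S_x=\{(z,P_x(z)):z\in\mathbb F_q^{2d}\}.
$$

Thus $S_x$ is a set of $q^{2d}$ points in $Y=\mathbb F_q^{2d}\times\mathbb F_q$.

An *$i$-curve* is a subset of $Y$ of the form
$$
\gamma=\{(z+\lambda v_i,\ g(\lambda)):\lambda\in\mathbb F_q\},
$$
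where $g$ is a polynomial of degree at most $d$. Let $\mathrm{lc}(\gamma)$ be the coefficient of $\lambda^d$ in $g$. It depends only on $\gamma$, because $d<q$ and translating $\lambda$ preserves this coefficient.

**Lemma 1.** *For each $i\in[m]$ and each address $x$:*

1. *There are $q^{3d}$ $i$-curves, and each point of $Y$ lies on $q^d$ of them.*
2. *$S_x$ is a disjoint union of $q^{2d-1}$ $i$-curves, each with $\mathrm{lc}(\gamma)=x_i$.*
3. *Every other $i$-curve meets $S_x$ in at most $d$ points.*

The proof is in Appendix A.

**2) Encoding a table.** Let $F_0=2\cdot3^{q^m}$. Regard a file as an element of $V=\mathbb F_4^{F/2}$. Let $I_0$ and $I_1$ be the first and second halves of $[L]$.

**Lemma 2.** *There is a map $\iota:[L-1]\to[m]$ with the following property. For every table $f$ there are linear maps*
$$
\sigma_{j,\theta}:V^L\to V\qquad(j\in[L-1],\ \theta\in\mathbb F_q)
$$
*such that, for every address $x$ and every $s\in V^L$, the $L-1$ values $\sigma_{j,x_{\iota(j)}}(s)$ determine $s_\tau$ for all $\tau\in I_{f(x)}$.*

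The proof is in Appendix B. We call these values *shares*. Each share depends on a single coordinate of $x$. Together they are too few to reveal all of $s$, yet they reveal whichever half the table prescribes.

**3) The caching system.** Let $J=q^{3d+1}$. The users are the pairs $(c,y)\in[J]\times Y$, and we call $c$ the user's *cell*. There are three kinds of files:

- one *default file*;
- a *target* $A_{y,\tau}$ for each $y\in Y$ and $\tau\in[L]$;
- a *pad* $B_{c,j,\gamma}$ for each $c\in[J]$, each $j\in[L-1]$ and each $\iota(j)$-curve $\gamma$.

By (2), the number of users is $q^{5d+2}\le K$, and the number of files is
$$
1+Lq^{2d+1}+(L-1)q^{6d+1}\le Lq^{6d+1}\le K.
$$
To reach exactly $K$ of each, add files that are never requested and users who always request the default file.

The pads *of user $(c,y)$* are the files $B_{c,j,\gamma}$ with $y\in\gamma$. By Lemma 1 there are
$$
M=(L-1)q^d
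$$
of them, and we take this as the cache size. Number the pads of each user from $1$ to $M$, and write $A_y=(A_{y,1},\dots,A_{y,L})$.

We use two kinds of profiles. In both, every user not mentioned requests the default file.

- In the *pad profile* $(y,\nu)\in Y\times[M]$, each user $(c,y)$ with $c\in[J]$ requests its $\nu$-th pad.
- In the *target profile* $(c,x,\tau)\in[J]\times\mathbb F_q^m\times[L]$, each user $(c,y)$ with $y\in S_x$ requests $A_{y,\tau}$.

The distribution $\mathbf p_f$ draws a uniform pad profile with probability $1/2$. Otherwise it draws $c$ and $x$ independently and uniformly, draws $\tau$ uniformly from $I_{f(x)}$, and outputs the target profile $(c,x,\tau)$.

**Lemma 3.** *Let $\rho=Lq^{2d-1}$. For every table $f$, there is a placement $\phi_f$ such that $R_{\phi_f}(\mathbf r)+1\le\rho$ for every $\mathbf r$ in the support of $\mathbf p_f$.*

The scheme is given in Appendix C.

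**4) No placement serves both halves.** For a placement $\phi$, let $a_\phi$ be its average rate over all pad profiles. For $e\in\{0,1\}$, let $b_\phi(x,e)$ be its average rate over the target profiles $(c,x,\tau)$ with $c\in[J]$ and $\tau\in I_e$. Then

$$
\mathbb E_{\mathbf r\sim\mathbf p_f}R_\phi(\mathbf r)=\frac1{2q^m}\sum_x\big(a_\phi+b_\phi(x,f(x))\big).\tag{3}
$$

**Lemma 4.** *For every file size, every placement $\phi$ and every address $x$,*
$$
a_\phi+\frac{b_\phi(x,0)+b_\phi(x,1)}2\ \ge\ \Lambda:=\frac{q^{2d}}{2(d+1)L}.
$$

The proof is in Appendix D. Using $L=2^{d+3}$, $d+1\le2^d$ and $\alpha\ge2^{16d}$, the bounds of Lemmas 3 and 4 compare as

$$
\frac{\Lambda}{8\rho}=\frac{q}{16(d+1)L^2}\ge\frac{\alpha^2}{2^{3d+11}}\ge\alpha.\tag{4}
$$

**5) Averaging over tables.** Choose $f$ uniformly at random and draw the requests from $\mathbf p_f$. Fix a slot $t\le T$. Condition on the randomness of the policy and on the indices $(y,\nu)$ or $(c,x,\tau)$ drawn in all earlier slots. This fixes $\phi^t$.

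By (2), at most $T\le q^m/2$ addresses have appeared. At each remaining address, $f(x)$ is still a uniform bit. By Lemma 4, each such address contributes at least $\Lambda$ in expectation to the sum in (3). The other terms are nonnegative, so the conditional expected rate in slot $t$ is at least $\Lambda/4$.

Hence some table $f$ gives $\mathcal K^\pi(T)\ge T\Lambda/4$. By (4) and Lemma 3,
$$
\mathcal K^\pi(T)\ge\alpha T\rho\ge\alpha T\big(R^*(\mathbf p_f)+1\big).
$$

Averaging once more gives a fixed sequence in the support of $\mathbf p_f$ on which $\pi$ has expected total rate at least $\alpha T\rho$. On this sequence, $\phi_f$ has total rate at most $T(\rho-1)$. This proves the second claim. ∎

### A. Restricted classes of placements

Benchmarks in earlier work come from simple classes of placements. The same construction shows that no class with short descriptions can be order-optimal for correlated requests, even when the distribution is known.

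**Theorem 3.** *In the system of Theorem 2, with $F$ a multiple of $F_0$, let $\Phi$ be any set of placements with $\log|\Phi|\le\alpha^{2^d}$. Then there is a distribution $\mathbf p$ such that*
$$
\mathbb E_{\mathbf r\sim\mathbf p}R_\phi(\mathbf r)\ge\alpha\big(R^*(\mathbf p)+1\big)\qquad\text{for every }\phi\in\Phi.
$$

*Proof.* Fix $\phi$. By Lemma 4, each address $x$ has a bit $e_x$ with $a_\phi+b_\phi(x,e_x)\ge\Lambda$. By Hoeffding's inequality, a uniform table satisfies $f(x)=e_x$ at $q^m/4$ or more addresses, except with probability at most $\exp(-q^m/8)\le\exp(-2\alpha^m)$.

A union bound gives one table for which this holds for all $\phi\in\Phi$. By (3), every $\phi\in\Phi$ then has expected rate at least $\Lambda/8$ under $\mathbf p_f$. Now apply (4) and Lemma 3. ∎

For example, consider placements that split each file into $P$ equal packets and store $MP$ XORs of packets in each cache. There are at most $2^{K^3P^2}$ of them, and at most $2^{2K^3P_0^2}$ with $P\le P_0$. So for some distribution, every such placement with
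$$
P\le\big(\alpha^{2^d}/(2K^3)\big)^{1/2}
$$
loses a factor $\alpha$, whatever delivery scheme it uses. Since $d$ is arbitrary, no polynomial number of packets suffices for order-optimality.

## V. Conclusions and Future Work

For independent users, the optimal coded caching scheme can be learned with polynomial regret. For correlated or adversarial requests and large files, every policy with polynomial regret loses a factor polynomial in the number of users. A general order-optimality guarantee must therefore restrict the benchmark or the requests, or give the policy more resources than the oracle.

The lower bound concerns a worst-case construction, and it leaves three questions open.

1. The policy and the oracle have equal cache sizes. In our system, room for $L+1$ more files per cache removes the gap. We do not know whether a constant factor more memory always permits order-optimal learning.
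2. Our oracle uses $3^{q^m}$ packets per file, far more than Theorem 3 shows to be necessary.
3. We do not know whether a factor $K^c$, with $c$ an absolute constant, can persist for superpolynomially or exponentially many slots.

## Appendix

### A. Proof of Lemma 1

There are $q^{2d-1}$ lines in direction $v_i$. Each carries $q^{d+1}$ polynomials of degree at most $d$, and these define distinct functions because $d<q$. Exactly $q^d$ of them take a prescribed value at a prescribed point. This proves the first claim.

The polynomial $P_x$ is homogeneous of degree $d$, and $P_x(v_i)=x_i$. Hence $P_x(z+\lambda v_i)$ has degree at most $d$ in $\lambda$, and its coefficient of $\lambda^d$ is $x_i$. So the part of $S_x$ above each line in direction $v_i$ is an $i$-curve with $\mathrm{lc}=x_i$. This proves the second claim.

Any other polynomial of degree at most $d$ on that line agrees with $P_x(z+\lambda v_i)$ for at most $d$ values of $\lambda$. This proves the third claim. ∎

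### B. Proof of Lemma 2

It suffices to treat $F=F_0$, since larger files can be handled block by block. Then $V$ has a basis $(\mathbf e_h)$ indexed by all functions $h:\mathbb F_q^m\to\mathbb Z_3$. Let $\omega\in\mathbb F_4$ have multiplicative order 3, and regard $f$ as $\mathbb Z_3$-valued. For $u\in\mathbb F_q^m$, define invertible linear maps on $V$ by

$$
\Pi_u\mathbf e_h=\mathbf e_{h(\cdot+u)},\qquad D\mathbf e_h=\omega^{h(0)}\mathbf e_h,\qquad E\mathbf e_h=\mathbf e_{h+f}.
$$

The map $D_x=\Pi_{-x}D\,\Pi_x$ multiplies $\mathbf e_h$ by $\omega^{h(x)}$. Therefore $E^{-1}D_xE$ multiplies $\mathbf e_h$ by $\omega^{h(x)+f(x)}$, and

$$
\Pi_{-x}D^{-1}\Pi_x\,E^{-1}\,\Pi_{-x}D\,\Pi_x\,E=\omega^{f(x)}\,\mathrm{Id}.
$$

Each $\Pi_{\pm x}$ is a product of $m$ shifts, one for each coordinate of $x$. Absorb $D^{\pm1}$ and $E^{\pm1}$ into neighboring factors. With $\ell=4m=L/2$, this gives

$$
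G_\ell\,G_{\ell-1}\cdots G_1=\omega^{f(x)}\,\mathrm{Id}.\tag{5}
$$

Here each $G_n$ depends on $x$ through a single coordinate, whose index depends only on $n$.

Write $s=(u_0,\dots,u_{\ell-1},w_0,\dots,w_{\ell-1})$. The shares are

$$
u_n-G_nu_{n-1},\qquad w_n-G_nw_{n-1}\qquad(1\le n\le\ell-1),
$$

together with

$$
\omega u_0+w_0-G_\ell(u_{\ell-1}+w_{\ell-1}).
$$

There are $2\ell-1=L-1$ of them. Each is linear in $s$ and involves one $G_n$, hence one coordinate of $x$. This defines the maps $\sigma_{j,\theta}$ and a map $\iota$ that does not depend on $f$.

By linearity, it remains to show that if all the shares vanish, then so does the half of $s$ indexed by $I_{f(x)}$. Put $\zeta=\omega^{f(x)}$. If the first $2\ell-2$ shares vanish, then
$$
u_n=G_n\cdots G_1u_0,\qquad w_n=G_n\cdots G_1w_0\qquad(1\le n\le\ell-1).
$$
By (5), the last share then equals $(\omega-\zeta)u_0+(1-\zeta)w_0$. Suppose it vanishes too.

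- If $f(x)=0$, then $\zeta=1$. So $u_0=0$, and every $u_n$ is zero.
- If $f(x)=1$, then $\zeta=\omega$. So $w_0=0$, and every $w_n$ is zero. ∎

### C. Placement and Delivery Scheme: Proof of Lemma 3

*1) Placement.* Take the maps $\sigma_{j,\theta}$ of Lemma 2 for the table $f$. For each of its $M$ pads $B_{c,j,\gamma}$, user $(c,y)$ stores

$$
B_{c,j,\gamma}+\sigma_{j,\mathrm{lc}(\gamma)}(A_y).
$$

*2) Delivery for a pad profile $(y,\nu)$.* The server sends the default file and $A_y$, at rate $L+1$. Each user $(c,y)$ computes the shares from $A_y$, subtracts them, and recovers all of its pads.

*3) Delivery for a target profile $(c,x,\tau)$ with $\tau\in I_{f(x)}$.* The server sends the default file and every pad $B_{c,j,\gamma}$ with $\gamma\subseteq S_x$. By Lemma 1, the rate is $(L-1)q^{2d-1}+1$.

Let $y\in S_x$. For each $j$, exactly one $\iota(j)$-curve inside $S_x$ passes through $y$, and it has $\mathrm{lc}(\gamma)=x_{\iota(j)}$. User $(c,y)$ subtracts the corresponding pad from its cache and obtains $\sigma_{j,x_{\iota(j)}}(A_y)$. By Lemma 2, these $L-1$ shares determine $A_{y,\tau}$.

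Since $q^{2d-1}\ge2$ and $L\ge2$, both rates are at most $\rho-1$. ∎

### D. Proof of Lemma 4

Fix $\phi$, $x$ and an optimal broadcast for each profile. Write $a=a_\phi$ and $b=\big(b_\phi(x,0)+b_\phi(x,1)\big)/2$.

*1) The pad broadcasts say little about a typical cell.* Let $U$ consist of all the targets and the broadcasts for all $|Y|M$ pad profiles. Then $H(U)\le|Y|(L+Ma)$. Each user can recover all of its pads from its cache and $U$.

Let $B_c$ be the collection of all pads of cell $c$, and put $\varepsilon_c=I(B_c;U)$. The $B_c$ are independent, so $\sum_c\varepsilon_c\le H(U)$. Since $J=|Y|q^d$, $M=(L-1)q^d$ and $L\le q$,

$$
\frac1J\sum_c\varepsilon_c\le\frac{L+Ma}{q^d}\le1+La.\tag{6}
$$

*2) A bound for each cache.* Fix a cell $c$. Let $X_c$ be the collection of the $L$ broadcasts for the profiles $(c,x,\tau)$, $\tau\in[L]$. Then

$$
\frac1J\sum_cH(X_c)\le Lb.\tag{7}
$$

Split $B_c$ into $B^+$, the pads with $\gamma\subseteq S_x$, and $B^-$, the remaining pads. Put $\Theta=(U,B^+,X_c)$.

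For $y\in S_x$, let $Z_y$ be the cache of user $(c,y)$, and let $B^-_y$ be its pads in $B^-$. By Lemma 1, $B_y^-$ consists of exactly $M-(L-1)$ files. It is a function of $(Z_y,U)$, so $H(Z_y\mid\Theta)\ge H(B_y^-\mid\Theta)$. Therefore

$$
\begin{aligned}
I(Z_y;U,X_c\mid B^+)&=H(Z_y\mid B^+)-H(Z_y\mid\Theta)\\
&\le M-H(B^-_y\mid\Theta)\\
&=L-1+I(B_y^-;\Theta).
\end{aligned}\tag{8}
$$

*3) Summing over the active users.* List the pads in $B^-$ as $Q_1,Q_2,\dots$, and put $\kappa_n=I(Q_n;\Theta\mid Q_1,\dots,Q_{n-1})$. The pads are independent. So for any subcollection $Q'$ of $Q_1,\dots,Q_{n-1}$,
$$
I(Q_n;\Theta\mid Q')=I(Q_n;\Theta,Q')\le\kappa_n.
$$
By the chain rule, $I(B_y^-;\Theta)$ is at most the sum of $\kappa_n$ over the pads $Q_n$ in $B_y^-$. By Lemma 1, each $Q_n$ belongs to $B_y^-$ for at most $d$ points $y\in S_x$. Since $B^-$ is independent of $B^+$,

$$
\begin{aligned}
\sum_{y\in S_x}I(B_y^-;\Theta)&\le d\,I(B^-;\Theta)\\
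&=d\,\big[I(B^-;U\mid B^+)+I(B^-;X_c\mid U,B^+)\big]\\
&\le d\,\big(\varepsilon_c+H(X_c)\big).
\end{aligned}\tag{9}
$$

*4) Decoding from independent copies.* Let $Z'=(Z'_y)_{y\in S_x}$ be random variables that are conditionally independent given $\Theta$, with each pair $(Z'_y,\Theta)$ distributed as $(Z_y,\Theta)$.

User $(c,y)$ decodes all of $A_y$ from $(Z_y,X_c)$. Both $A_y$ and $X_c$ are part of $\Theta$, so the same decoders recover $A_y$ from $(Z'_y,X_c)$.

The collection $A=(A_y)_{y\in S_x}$ consists of $Lq^{2d}$ files. It is part of $U$ and is independent of $B^+$. Hence

$$
\begin{aligned}
Lq^{2d}&=I(A;X_c,Z'\mid B^+)\\
&\le H(X_c)+I(Z';U,X_c\mid B^+)\\
&=H(X_c)+H(Z'\mid B^+)-\sum_{y\in S_x}H(Z'_y\mid\Theta)\\
&\le H(X_c)+\sum_{y\in S_x}I(Z_y;U,X_c\mid B^+).
\end{aligned}\tag{10}
$$

The third line uses conditional independence. The fourth uses subadditivity of entropy and the equality of distributions.

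Substituting (8) and (9) into (10) and cancelling $(L-1)q^{2d}$ gives
$$
q^{2d}\le(d+1)H(X_c)+d\,\varepsilon_c.
$$
Averaging over $c$ and applying (6) and (7) gives
$$
q^{2d}\le(d+1)L(a+b)+d.
$$
By (2), $d\le q^{2d}/4$. Hence $a+b\ge q^{2d}/\big(2(d+1)L\big)=\Lambda$. ∎

*Remark.* Small decoding errors do not help the policy. Suppose each decoding fails with probability at most $\eta$. Fano's inequality adds $M(\eta+1/F)$ to (8) and $Lq^{2d}(\eta+1/F)$ to (10). Since $L+M\le K$, the final inequality gains at most $q^{2d}/4$ whenever $\eta+1/F\le1/(4K)$. Lemma 4 then holds with the same $\Lambda$.
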